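# Sparse Value Descent and Minimax Regret at Every Sample Size for Stochastic Games with an Unobserved Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of learning an average-reward zero-sum stochastic game against an arbitrary opponent whose actions are hidden. With $S$ states, $A$ learner actions, bias span $B$ and $T$ steps, it is, up to logarithmic factors,
$$\min\big\{T,\ (B^2SA)^{1/3}T^{2/3},\ S\sqrt{BAT}\big\}.$$
Thus $T^{2/3}$ is the true rate over a polynomially long range of $T$, and every $\sqrt T$ bound must be linear in $S$. Both upper bounds come from one template, whose regret is governed by the number of changes made to a monotone value table. Its first instance is model-free and fast. Its second is not computationally efficient. The same rate holds for robust MDPs with unknown uncertainty sets. For episodic games, we obtain matching bounds in all parameters throughout the $K^{2/3}$ regime.

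## 1 Introduction

We consider a learner who plays an unknown stochastic game for $T$ steps. She sees the states and her own rewards, but never the actions of her opponent, who may behave arbitrarily. The model covers competition with other agents, as well as robust control in which nature picks transitions from an unknown set. Her regret is the amount by which her total reward falls short of $T$ times the value of the game.

Wei et al. (2017) obtain regret of order $T^{2/3}$ under a diameter assumption, provided that the opponent's actions are visible. Their bound grows with the number of these actions. For episodic games with hidden actions, Tian et al. (2021) obtain order $(SA)^{1/3}K^{2/3}$ after $K$ episodes and leave the optimal rate open. Appel and Kosoy (2025) reach order $\sqrt{S^3AK}$ when the opponent moves second. Most recently, Liu et al. (2026b) reach order $S\sqrt{AK}$ with simultaneous moves. (We suppress the episode length here.) The $\sqrt K$ bounds pay more for the states, so neither rate dominates the other. To our knowledge, the best published lower bounds are those for MDPs, and no $\sqrt T$ bound independent of the opponent's action set has been published for average-reward games.

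We show that both rates are necessary, and that the minimax regret of the average-reward problem is $\tilde\Theta(\mathfrak R)$, where
$$\mathfrak R=\min\big\{T,\ (B^2SA)^{1/3}T^{2/3},\ S\sqrt{BAT}\big\}.\tag{1}$$
The middle term is the smallest when $B^2SA\le T\le S^4A/B$. Starting from a general template (Section 3), we establish (1) in three parts.

- In Section 4, we give a model-free algorithm, Step-SG, with regret $\tilde O((B^2SA)^{1/3}T^{2/3})$ and $O(SA)$ memory.
- In Section 5, we give Volume-SG, with regret $\tilde O(S\sqrt{BAT})$ and no lower-order term.
- In Section 6, we prove a lower bound of $\Omega(\mathfrak R/\log S)$. It holds even if the opponent's actions are revealed. We also show that for episodic games with $H$ layers of $W$ states, the minimax regret is $\tilde\Theta(\min\{HK,\ H^{5/3}(WA)^{1/3}K^{2/3}\})$ whenever $K\le W^4A/H$.

Appendix A tabulates earlier and new bounds.

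**Techniques.** Each state runs a sequential test of the current value table. An alarm at $s$ certifies that $s$ is not where the table most underestimates a certain perturbed bias function. The perturbation is used only in the analysis, and it yields the optimal dependence on $B$ without any variance estimate. What remains is a deterministic problem: respond to alarms while changing few entries of the table. We solve it with $O(SB/\epsilon)$ changes by taking fixed steps, and with $\tilde O(S^2)$ changes by lazily balancing volumes. For the lower bound, we embed many independent bandit problems, each with $\Omega(SA)$ arms, in one game. Each new problem costs only $O(\log S)$ states and a small amount of span.

**Related Work.** For MDPs, the minimax regret is $\tilde\Theta(\sqrt{BSAT})$ for large $T$ (Jaksch et al., 2010; Zhang and Ji, 2019; Zamir et al., 2026). Liu et al. (2026a) interpolate between $\sqrt K$ and $K^{2/3}$ according to how much the opponent varies, and introduce the stronger empirical benchmark also used by Liu et al. (2026b).

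We use several existing ideas. Chen et al. (2021) keep one monotone, time-independent table for stochastic shortest path, update it in stages, and charge its drift to its total variation. Our Lemma 3 uses this accounting. Lowering a value only after a significant deficit is the principle of Delayed Q-learning (Strehl et al., 2006). Cutting away pyramids at balanced points is how Chen, Li and Yannakakis (2024) find fixed points of $\ell_\infty$-contractions with few queries. Our rebalancing schedule adapts the density thresholds of list labeling (Itai et al., 1981), and our hard instances use path copying from persistent data structures (Sarnak and Tarjan, 1986).

## 2 Preliminaries

A game has a state set $\mathcal S$ of size $S\ge2$, a learner action set $\mathcal A$ of size $A$, and an opponent action set $\mathcal O$ of arbitrary size. For each $(s,a,o)$, there is an unknown distribution $P_{s,a,o}$ of a reward and a next state $(r,s')\in[0,1]\times\mathcal S$.

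At step $t$, in state $s_t$, the learner chooses $a_t$ and the opponent simultaneously chooses $o_t$. The learner then observes $(r_t,s_{t+1})\sim P_{s_t,a_t,o_t}$. The opponent may know the game, the algorithm and the entire past. There are no resets.

**Optimality Equation.** We assume that some $g^\star\in[0,1]$ and $h^\star:\mathcal S\to[0,B]$, with $B\ge1$, satisfy
$$g^\star+h^\star(s)=\max_{p\in\Delta(\mathcal A)}\ \inf_{o\in\mathcal O}\ \mathbb E_{a\sim p,\ (r,s')\sim P_{s,a,o}}\big[r+h^\star(s')\big]\quad\text{for all }s.\tag{2}$$
Then $g^\star$ is the value of the game. Let $\pi^\star(\cdot|s)$ be a maximizer in (2).

For example, suppose that $\mathcal O$ is finite and that every stationary opponent leaves the learner with an MDP of diameter at most $D$. The discounted game value $V_\gamma$ is the optimal value of one such MDP (Shapley, 1953), so its span is at most $D$. Any limit point of $((1-\gamma)\min V_\gamma,\ V_\gamma-\min V_\gamma)$ as $\gamma\to1$ solves (2) with $B=D$.

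**Learning Objective.** The learner knows $S$, $A$, $B$ and $T$. Her regret is
$$R_T=Tg^\star-\sum_{t=1}^Tr_t .$$

**Robust MDPs.** A rectangular robust MDP is the special case in which $o$ lists nature's choice of distribution for every action. This includes the case where nature chooses after seeing $a_t$.

**Other Notations.** We write $(z)_+=\max\{z,0\}$ and $\mathrm{sp}(V)=\max_sV(s)-\min_sV(s)$. A tilde hides factors polylogarithmic in the problem parameters and $1/\delta$. Since $R_T\le T$, taking $\delta=1/T$ turns our upper bounds into bounds in expectation.

## 3 From Regret to Counting Value Changes

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and set
$$\eta=\frac{\epsilon}{18B},\qquad\Lambda=\frac{AT}{\eta\delta},\qquad\iota=1+\ln\Lambda .$$
Algorithm 1 tries to earn about $g\le1$ per step, and aborts when it has evidence that $g>g^\star$. It leaves open a deterministic *update rule* for a table $V\in\mathbb R^{\mathcal S}$.

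> **Algorithm 1: Pursue$(g)$**
>
> **Initialize** the update rule, a constant table $V$, and $x(s,a)=1$ for all $(s,a)$.
>
> **At each step $t$:**
> 1. Draw $a_t=a$ with probability proportional to $1/x(s_t,a)$. Observe $r_t$ and $s_{t+1}$.
> 2. Set $y_t=r_t+V(s_{t+1})-V(s_t)-g+4\epsilon$, and multiply $x(s_t,a_t)$ by $e^{-\eta y_t}$.
> 3. If $x(s_t,a_t)>\Lambda$, raise an *alarm* at $s_t$. The rule either aborts the call or lowers some entries of $V$. For every lowered state $s$, reset $x(s,\cdot)$ to $1$.

A *stage* of $s$ lasts from an initialization or reset of $x(s,\cdot)$ until the next reset or the end of the call. Consider an alarm at $s$, and let $V$ be the table before the rule responds. We say that $h\in\mathbb R^{\mathcal S}$ *survives* this alarm if
$$h(s)-V(s)<\max_{s'}\big(h(s')-V(s')\big)-\epsilon.\tag{3}$$
We require two properties of the rule, for every possible sequence of alarms.

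**Property 1 (Sparse descent).** Unless it aborts, the rule lowers the entry of the alarmed state. It never raises an entry, never lowers one by more than $4B$ at a time, and keeps $\mathrm{sp}(V)\le2B$. It makes at most $N$ entry changes in a call.

**Property 2 (Soundness).** If some $h\in[0,2B]^{\mathcal S}$ survives all alarms of the call, including the current one, then the rule does not abort.

We first strengthen (2) to a statement about exponential moments. The proof, in Appendix B, adds a small convex term to $h^\star$ whose extra drift pays for the variance.

**Lemma 1.** Let $\tilde h=h^\star+\frac\epsilon B(h^\star)^2\in[0,2B]^{\mathcal S}$ and $\tilde\pi(a|s)=(1-\eta)\pi^\star(a|s)+\eta/A$. For all $s$ and $o$,
$$\sum_a\tilde\pi(a|s)\ \mathbb E_{P_{s,a,o}}\exp\!\Big(-\eta\big(r+\tilde h(s')-\tilde h(s)-g^\star+3\epsilon\big)\Big)\le1 .$$

This gives alarms their meaning.

**Lemma 2.** Suppose the $T$ steps are divided among calls of Algorithm 1 with adaptively chosen targets. With probability at least $1-\delta$, $\tilde h$ survives every alarm in every call with $g\le g^\star$.

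*Proof.* Call a state *tight* if (3) fails for it with $h=\tilde h$ and the current table. If $s_t$ is tight and $g\le g^\star$, then
$$y_t\ge r_t+\tilde h(s_{t+1})-\tilde h(s_t)-g^\star+3\epsilon .$$

Fix $t_0\le T$. Suppose that step $t_0$ is the first visit in a stage of $s=s_{t_0}$, within a call with $g\le g^\star$. Track
$$Z=\sum_a\tilde\pi(a|s)\,x(s,a),$$
and freeze it when $s$ is no longer tight or the stage ends, before any reset. It starts at $1$.

At a visit $t$ to $s$ before freezing, condition on the past and on $o_t$. The probability of playing $a$ cancels the factor $x(s,a)$, so the expected increment of $Z$ is
$$\frac{\sum_a\tilde\pi(a|s)\big(\mathbb E[e^{-\eta y_t}\mid a_t=a]-1\big)}{\sum_a1/x(s,a)}\le0$$
by Lemma 1. Thus $Z$ is a nonnegative supermartingale. By Ville's inequality, it exceeds $T/\delta$ with probability at most $\delta/T$.

During the stage, $V(s)$ is constant and the other entries can only fall. So if $s$ is tight at its alarm, it was tight throughout the stage. In that case $Z$ has reached a value above $\Lambda\eta/A=T/\delta$. A union bound over $t_0$ completes the proof. ∎

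The next lemma is deterministic and holds whether or not $g\le g^\star$.

**Lemma 3.** Let $C=22(S+N)AB\iota/\epsilon$. Under Property 1, the first $n$ steps of any call satisfy $\sum_{t=1}^n(g-4\epsilon-r_t)\le C$.

*Proof.* Let $V_t$ be the table at the start of step $t$ of the call. Then
$$\sum_{t=1}^n(g-4\epsilon-r_t)=-\sum_{t=1}^ny_t+\sum_{t=1}^n\big(V_t(s_{t+1})-V_t(s_t)\big).$$
Since $-\eta y_t\le\eta(2B+1)\le1$, no counter ever exceeds $e\Lambda$. Within a stage of $s$, the sum of $-y_t$ over the visits to $s$ equals $\frac1\eta\sum_a\ln x(s,a)\le A\iota/\eta$. There are at most $S+N$ stages.

The second sum equals
$$\sum_{t<n}\big(V_t(s_{t+1})-V_{t+1}(s_{t+1})\big)+V_n(s_{n+1})-V_1(s_1).$$
This is at most $4BN$, because $V_1$ is constant and the table only falls. The total is at most $(S+N)A\iota/\eta+4BN\le C$. ∎

It remains to choose the targets. Binary search is not enough, since the opponent can sustain a target above $g^\star$ for a while and then withdraw it. However, doing so hands the learner a surplus, which Algorithm 2 uses to pay for further search.

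> **Algorithm 2: Searching for the value**
>
> **Initialize** $U=1$ and $u=\epsilon$. **Repeat** until $T$ steps have been played:
> 1. Run Pursue$(U-u)$ until it aborts or has played $\lceil C/u\rceil$ steps.
> 2. If it aborted, set $U\leftarrow U-u$ and then $u\leftarrow2u$. Otherwise set $u\leftarrow\max\{u/2,\epsilon\}$.

**Theorem 1.** Under Properties 1 and 2, with probability at least $1-\delta$, Algorithm 2 has
$$R_T\le8\epsilon T+28C\log_2\frac2\epsilon .$$

*Proof.* Work on the event of Lemma 2, and let $\ell=\log_2(2/\epsilon)\geq1$. By Property 2, a call aborts only if its target exceeds $g^\star$. Hence $z=U-g^\star$ is nonnegative and nonincreasing, and $u<2\le C$ at all times.

By Lemma 3, a call of length $n$ has regret at most $4\epsilon n+E$, where $E=n(u-z)+C$. Call it *complete* if it plays all $\lceil C/u\rceil$ steps without aborting. There are three cases.

- An aborted call has $u<z$, so $E\le C$.
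- A complete call with $z\ge3u$ has $E\le-C$.
- Any other call, including a final unfinished one, has $E\le u\lceil C/u\rceil+C\le3C$.

The quantity $\log_2(u/\epsilon)$ starts at $0$ and stays below $\ell$. It rises by one at each abort and falls by at most one at each complete call. So aborts outnumber complete calls by at most $\ell$. If $Q$ is the number of complete calls with $z<3u$, it follows that
$$R_T\le4\epsilon T+4CQ+C\ell+3C .$$

At most $\epsilon T/C$ complete calls have $u=\epsilon$. Now fix one of the at most $\ell$ larger values of $u$. Between two complete calls with this value there is an abort with value $u/2$, which lowers $z$ by $u/2$. So at most six such calls have $z\in[0,3u)$. Therefore $Q\le\epsilon T/C+6\ell$, which gives the claim. ∎

The regret is thus $\tilde O(\epsilon T+(S+N)AB/\epsilon)$, and it suffices to design rules with small $N$.

## 4 An Optimal Model-free Algorithm for Moderate $T$: Step-SG

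Step-SG is Algorithm 2 with the following rule.

> **Rule 1: Fixed steps**
>
> **Initialize** $V\equiv2B$.
>
> **At an alarm at $s$:** abort if $V(s)<\epsilon$. Otherwise set $V(s)\leftarrow V(s)-\epsilon$.

It stores $O(SA)$ numbers and uses $O(A)$ operations per step, apart from initializing each call.

**Theorem 2.** Rule 1 satisfies Properties 1 and 2 with $N=2SB/\epsilon$.

*Proof.* Every entry stays in $[0,2B]$ and falls by $\epsilon$ at each change, which gives Property 1.

Suppose $h\in[0,2B]^{\mathcal S}$ survives all alarms. Initially $V\ge h$. If $V\ge h$ just before an alarm at $s$, then (3) gives $V(s)>h(s)+\epsilon\ge\epsilon$. So the rule does not abort, and $V\ge h$ still holds afterwards. ∎

Taking $\epsilon=\min\{1,(B^2SA/T)^{1/3}\}$ in Theorem 1, and using $R_T\le T$ when $\epsilon=1$, gives the first bound.

**Theorem 3.** With probability at least $1-\delta$, Step-SG has $R_T=\tilde O\big((B^2SA)^{1/3}T^{2/3}\big)$.

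## 5 An Optimal Algorithm for Large $T$: Volume-SG

Rule 1 is a linear search. To reduce its dependence on $B/\epsilon$ to a logarithm, we maintain a set $\mathcal H\subseteq[0,2B]^{\mathcal S}$ of candidate bias functions. Define the *cell* and the *share* of a state by
$$\Pi_s(V)=\{h:\ h(s)-V(s)>h(s')-V(s')\ \ \forall s'\ne s\},\qquad\mu_s(V)=4S\,\frac{\mathrm{vol}(\mathcal H\cap\Pi_s(V))}{\mathrm{vol}(\mathcal H)} .$$
Ties have measure zero, so the shares sum to $4S$.

An alarm at $s$ rules out the cell of $s$. If all shares are at least $1$, this removes at least a $1/(4S)$ fraction of $\mathcal H$, so there are only $\tilde O(S^2)$ alarms. The difficulty is that restoring one share reduces others, and the effect can cascade through all states. Rebalancing everything after each alarm would give $N=\tilde O(S^3)$ and lose a factor $\sqrt S$ in the regret. We avoid this by leaving extra slack whenever a cascade occurs.

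For $\tau\in[1,2]$, a *$\tau$-refill* of $V$ is a table $V'\le V$ such that $\mu_s(V')\ge\tau$ for all $s$, with equality whenever $V'(s)<V(s)$. Also let
$$\Phi_\sigma(V)=\sum_s(\sigma-\mu_s(V))_+ .$$

**Lemma 4.** If $\mathrm{vol}(\mathcal H)>0$, every $V$ has a $\tau$-refill. Any such refill $V'$ satisfies:

1. $\mu_s(V')\le\mu_s(V)$ whenever $V'(s)=V(s)$;
2. $\Phi_\sigma(V')\le\Phi_\sigma(V)$ for every $\sigma$.

*Proof.* We use the convex objective of semi-discrete optimal transport (Aurenhammer et al., 1998). With $h$ uniform on $\mathcal H$, minimize
$$F(V')=4S\ \mathbb E\max_s\big(h(s)-V'(s)\big)+\tau\sum_sV'(s)$$
over $V'\le V$. The function is continuous, and $F(V')\ge-(4-\tau)S\min_sV'(s)$, so a minimizer exists. By dominated convergence, $\partial F/\partial V'(s)=\tau-\mu_s(V')$. At a minimizer this derivative is nonpositive, and it vanishes if $V'(s)<V(s)$. So the minimizer is a refill.

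The first claim holds because lowering other entries shrinks $\Pi_s$.

For the second, if $\sigma\le\tau$ then $\Phi_\sigma(V')=0$. If $\sigma>\tau$, every state satisfies
$$(\sigma-\mu_s(V'))_+\le(\sigma-\mu_s(V))_++\mu_s(V)-\mu_s(V').$$
For a lowered state, this holds because the left side equals $\sigma-\mu_s(V')$. For the others it follows from the first claim. Summing over $s$ finishes the proof, since both sets of shares sum to $4S$. ∎

Let $J=\lceil\log_2S\rceil$ and $\tau_j=1+j/J$ for $0\le j\le J$. Volume-SG is Algorithm 2 with the following rule.

> **Rule 2: Lazy volume balancing**
>
> **Initialize** $V\equiv0$ and $\mathcal H=[0,2B]^{\mathcal S}$.
>
> **At an alarm at $s$:**
> 1. Set $\mathcal H\leftarrow\mathcal H\setminus\Pi_s(V)$. Abort if $\mathrm{vol}(\mathcal H)<(\epsilon/2)^S$.
> 2. Let $V^{(-1)}=V$. For $j=0,\dots,J$, let $V^{(j)}$ be a $\tau_j$-refill of $V^{(j-1)}$, and let $I_j=\{s':V^{(j)}(s')<V(s')\}$.
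> 3. Take the smallest $j\ge1$ with $|I_j|\le2|I_{j-1}|$, and set $V\leftarrow V^{(j)}$.

Only step 3 changes the table used by Algorithm 1.

**Theorem 4.** Rule 2 is well defined and satisfies Properties 1 and 2 with $N=16S^2J^2\ln(4B/\epsilon)$.

*Proof.* **The update.** After step 1 the alarmed state has share zero, so it belongs to $I_0$. The sets $I_j$ are nested. If no index qualified in step 3, then $|I_J|>2^J\ge S$, which is impossible.

By induction, every state in $I_j$ has share exactly $\tau_j$ under $V^{(j)}$. Indeed, a state in $I_{j-1}$ has share $\tau_{j-1}<\tau_j$ under $V^{(j-1)}$, so by Lemma 4(1) the next refill must lower it again. Since the shares sum to $4S$, some state lies outside $I_j$.

**Boundedness.** Initially all shares equal $4$ by symmetry, and after each update they are at least $1$. Thus every cell meets $[0,2B]^{\mathcal S}$, which implies $\mathrm{sp}(V)\le2B$. This holds before and after an update that leaves one entry fixed. So no entry falls by more than $4B$.

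**Soundness.** Suppose $h\in[0,2B]^{\mathcal S}$ survives all alarms. By (3), no point within $\ell_\infty$-distance $\epsilon/2$ of $h$ lies in a removed cell. These points occupy volume at least $(\epsilon/2)^S$ in $[0,2B]^{\mathcal S}$, so the rule does not abort.

**Number of changes.** Each alarm multiplies $\mathrm{vol}(\mathcal H)$ by at most $1-1/(4S)$. Hence at most $4S^2\ln(4B/\epsilon)$ alarms lead to an update.

Consider the potential $\Phi=\sum_{i=1}^J\Phi_{\tau_i}(V)\ge0$, which starts at zero. Step 1 sets one share to zero and does not decrease any other. So it raises $\Phi$ by at most $2J$.

Suppose step 3 selects $j$. By Lemma 4(2), no term of $\Phi$ increases. The term $\Phi_{\tau_j}$ becomes zero, whereas after step 1 it was
$$\Phi_{\tau_j}(V)\ge\Phi_{\tau_j}(V^{(j-1)})\ge\frac{|I_{j-1}|}J\ge\frac{|I_j|}{2J}.$$
So the number $|I_j|$ of changed entries is at most $2J$ times the drop in $\Phi$. Summing over the call gives at most $4J^2$ changes per alarm on average. ∎

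Taking $\epsilon=\min\{1,S\sqrt{BA/T}\}$ in Theorem 1 gives the second bound.

**Theorem 5.** With probability at least $1-\delta$, Volume-SG has $R_T=\tilde O\big(S\sqrt{BAT}\big)$.

Running whichever algorithm has the smaller bound gives regret $\tilde O(\mathfrak R)$. Theorem 5 is a statistical result only. Rule 2 needs volumes of nonconvex sets in dimension $S$, and we do not know a polynomial-time implementation.

**Comparison with Wei et al. (2017).** Under the diameter condition of Section 2, Theorem 5 gives $\tilde O(S\sqrt{DAT})$. Their rate under this condition is $T^{2/3}$, and their $\sqrt T$ bound requires bounded hitting times under every pair of stationary policies. Both of their results require observing the opponent.

## 6 A Matching Lower Bound

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let $S\ge16$, $A\ge2$, $B\ge2$ and $T\ge8\log_2(2S)$. For every learner, there are a finite game satisfying (2) and an opponent such that
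$$\mathbb E[R_T]\ge c\,\mathfrak R/\log S .$$
This holds even if the learner is told $g^\star$ and the opponent's actions. It also holds for robust MDPs in which nature chooses after the learner.

The opponent will present $L$ independent bandit problems in succession. These must share almost all of their states, and a single stationary policy must be good for all of them.

**Trees with path copying.** Take a complete binary tree of depth $d$. At an internal node, action $1$ leads left and every other action leads right. An *arm* is a pair of a leaf and an action, so there are $n=2^dA$ arms. For each *period* $j=1,\dots,L$, draw a *target* arm $(\lambda_j,\alpha_j)$ uniformly and independently. A pull of any other arm in that period is *bad*.

In period $1$, each node is represented by its own state. In period $j+1$, the $d+1$ nodes on the path to $\lambda_j$ receive fresh states, named $(j+1,0),\dots,(j+1,d)$. All other nodes keep their states. The names used in a period thus depend only on earlier targets.

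Suppose state $s$ represents node $v$ in period $j$. Define its *expiry* $\mathrm{ex}(s)$ as the first period $i\ge j$ in which $\lambda_i$ lies in the subtree of $v$, or $L+1$ if there is none. This is the same for every period in which $s$ is in use.

Let $\pi^\star(s)$ point toward $\lambda_{\mathrm{ex}(s)}$ at an internal node, and play $\alpha_{\mathrm{ex}(s)}$ at a leaf. It is arbitrary if $\mathrm{ex}(s)=L+1$. In period $j$, the definitions give:

- **(T1)** The root has expiry $j$.
- **(T2)** At an internal node, $\pi^\star$ moves to a state with the same expiry.
- **(T3)** At a leaf, either the expiry is $j$ and $\pi^\star$ pulls the target, or the expiry is at least $j+1$.

We also need the standard bandit argument of Auer et al. (2002).

**Lemma 5.** A learner makes at most $m$ pulls among $n\ge8$ arms, one of which is a uniformly random target. Outcomes have law $\nu_1$ on the target and $\nu_0$ elsewhere, with $\mathrm{KL}(\nu_0\|\nu_1)\le\kappa$. Given the past, the law of any other observation does not depend on the target. If $m\le n/(32\kappa)$, the expected number of target pulls is at most $m/4$.

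*Proof.* Let $n_i$ count the pulls of arm $i$. Let $\mathbb E_i$ refer to target $i$, and $\mathbb E_0$ to the case in which all arms have law $\nu_0$. The chain rule and Pinsker's inequality give
$$\mathbb E_in_i\le\mathbb E_0n_i+m\sqrt{\kappa\,\mathbb E_0n_i/2}.$$
By Jensen's inequality, the average over $i$ is at most $m/n+m\sqrt{\kappa m/(2n)}\le m/4$. ∎

*Proof of Theorem 6.* We may assume $B\le T$, because replacing a larger $B$ by $T$ leaves $\mathfrak R=T$.

**Parameters.** Let $d=\lfloor\log_2S\rfloor-2$, so that $n\ge\max\{8,SA/8\}$. Set
$$L_0=\Big\lfloor\frac S{2(d+3)}\Big\rfloor\ge1,\qquad M=\Big\lfloor\frac T{8(d+3)}\Big\rfloor\ge1,\qquad p=\frac2B,$$
$$\theta=\min\Big\{\frac18,\ \Big(\frac{nB^2}{128M}\Big)^{1/3},\ \Big(\frac{L_0nB}{128M}\Big)^{1/2}\Big\},\qquad\Delta=\frac\theta2,$$
$$m=\min\Big\{M,\ \Big\lfloor\frac{nB}{64\theta^2}\Big\rfloor\Big\},\qquad L=\Big\lfloor\frac Mm\Big\rfloor .$$
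Then $M/2\le Lm\le M$. If $L\ge2$, then $m\ge16$ and $L\le128\theta^2M/(nB)$. In all cases, $L\le L_0$ and $L\theta\le B$.

**The game.** Besides the tree states, period $j$ uses two states $s_j^+$ and $s_j^-$. The total number of states is at most $2^{d+1}+L(d+3)\le S$, and we pad with unused states. The opponent has the following actions.

- Under *idle*, every state loops to itself with reward $1/2$.
- Under *next*, the root of each period $j<L$ moves to the root of period $j+1$ with reward $1/2+\Delta$. Other states behave as under idle.
- Under $j\in\{1,\dots,L\}$, states not in use in period $j$ behave as under idle. The others behave as follows.
  - Tree states pay $1/2$, and internal nodes move to the chosen child.
  - A pull returns to the root with probability $1-p$. Otherwise it moves to $s_j^+$ or $s_j^-$. The conditional probability of $s_j^+$ is $1/2$ for the target and $(1-\theta)/2$ for a bad pull.
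  - State $s_j^+$ pays $1$ and $s_j^-$ pays $0$. Each returns to the root with probability $p$ and otherwise stays.

**The optimality equation.** Define $h(s)=-\Delta\,\mathrm{ex}(s)$ on tree states, $h(s_j^\pm)=-\Delta j\pm\frac1{2p}$, and $h=-\Delta$ on unused states. Then $\mathrm{sp}(h)\le\Delta L+1/p\le B$.

We claim that $\pi^\star$ achieves $\mathbb E[r+h(s')]\ge\frac12+h(s)$ against every opponent action. Equality is immediate for self-loops. It holds under next by (T1), at internal nodes by (T2), and at $s_j^\pm$ by substitution. At a leaf in period $j$, the left side is
$$\tfrac12-\Delta j-\Delta\,\mathbb 1\{\text{bad pull}\},$$
so the claim follows from (T3).

Idle holds every learner action to exactly $\frac12+h(s)$. Hence (2) holds with $g^\star=1/2$ and a shift of $h$. Since $\pi^\star$ is deterministic, this remains true if the opponent chooses after seeing the learner's action.

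**The regret.** Start at the root of period $1$. In period $j$, the opponent plays $j$ until the learner has made $m$ pulls and returned to the root. It then plays next, or idles forever if $j=L$. For the analysis, extend the learner arbitrarily beyond time $T$.

In each period, Lemma 5 applies conditionally on the past with $\kappa=p\theta^2$. So the expected total number of bad pulls is at least $3Lm/4$.

A trip from the root back to the root takes $d+2$ steps in expectation. The expected duration of all periods is therefore at most $Lm(d+3)\le T/8$. By Markov's inequality, they end by time $T/2$ with probability at least $3/4$. Thus the expected number of bad pulls by time $T/2$ is at least $Lm/2$.

The excursion following a target pull contributes zero expected regret. The excursion following a bad pull at time $t\le T$ contributes $\Delta(1-(1-p)^{T-t})\geq 0$. For $t\le T/2$ this is at least $\Delta/2$, since $B\le T$. The only other contribution is $-\Delta$ for each use of next. Hence
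$$\mathbb E[R_T]\ge\frac{\Delta Lm}4-\Delta(L-1)\ge\frac{\Delta Lm}8\ge\frac{\theta M}{32}.$$
Substituting $M=\Omega(T/\log S)$, $L_0=\Omega(S/\log S)$ and $n=\Omega(SA)$ gives $\Omega(\mathfrak R/\log S)$. Some fixed choice of targets attains at least this average. ∎

For fixed $A$ and $B$, taking $T=S^4$ shows that a bound $\tilde O(S^\alpha T^\beta)$ requires $\alpha+4\beta\ge3$. The exponents of both our algorithms satisfy this with equality.

**Episodic games.** Consider $K$ episodes of a game with $H$ layers, at most $W$ states per layer, rewards in $[0,1]$ and a fixed initial state. Regret is $K$ times the Nash value minus the total reward. Appendix C proves the following.

**Theorem 7.** With probability at least $1-\delta$, Step-SG has regret $\tilde O(H^{5/3}(WA)^{1/3}K^{2/3})$, and Volume-SG has regret $\tilde O(H^2W\sqrt{AK})$. If $W\ge8$, $A\ge2$ and $H\ge3\log_2W$, every learner has worst-case expected regret
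$$\tilde\Omega\Big(\min\big\{HK,\ H^{5/3}(WA)^{1/3}K^{2/3},\ H^{3/2}W\sqrt{AK}\big\}\Big).$$

Thus Step-SG improves the bound of Tian et al. (2021) by a factor $H^{1/3}$, and it is minimax optimal up to logarithms for all $K\le W^4A/H$. For larger $K$, our episodic bounds leave a gap of at most $\sqrt H$.

## A Earlier and New Bounds

Logarithmic factors are omitted.

| Setting | Source | Regret |
|---|---|---|
| Average reward, opponent observed, diameter $D$ | Wei et al. (2017) | $(DS^2A\lvert\mathcal O\rvert)^{1/3}T^{2/3}$ |
| Average reward | **Theorems 3, 5, 6** (tight) | $\min\{T,\ (B^2SA)^{1/3}T^{2/3},\ S\sqrt{BAT}\}$ |
| Episodic | Tian et al. (2021) | $H^2(WA)^{1/3}K^{2/3}$ |
| Episodic, opponent moves second, values in $[0,1]$ | Appel and Kosoy (2025) | $H\sqrt{W^3AK}$ |
| Episodic, $S$ states, stronger empirical benchmark | Liu et al. (2026b) | $H^{3/2}S\sqrt{AK}$ |
| Episodic, $K\le W^4A/H$ | **Theorem 7** (tight) | $\min\{HK,\ H^{5/3}(WA)^{1/3}K^{2/3}\}$ |

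## B Omitted Details for Section 3

*Proof of Lemma 1.* Fix $s$ and $o$, and first take expectations with $a\sim\pi^\star(\cdot|s)$. Let
$$\xi=h^\star(s')-h^\star(s),\qquad X=r+\tilde h(s')-\tilde h(s)-g^\star .$$
By (2), $\mathbb E[r+\xi-g^\star]\ge0$, and in particular $\mathbb E\xi\ge-1$. Since
$$\tilde h(s')-\tilde h(s)=\xi+\frac{2\epsilon h^\star(s)}B\xi+\frac\epsilon B\xi^2,$$
we obtain $\mathbb EX\ge-2\epsilon+\frac\epsilon B\mathbb E\xi^2$.

Next, $|\tilde h(s')-\tilde h(s)|\le\min\{3|\xi|,2B\}$. Therefore $X^2\le2+18\xi^2$ and $\eta|X|\le3\eta B=\epsilon/6$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, together with $18\eta^2=\eta\epsilon/B$, we get
$$\mathbb Ee^{-\eta X}\le1+2\eta\epsilon-\frac{\eta\epsilon}B\mathbb E\xi^2+2\eta^2+18\eta^2\mathbb E\xi^2=1+2\eta\epsilon+2\eta^2 .$$

Under any action, $e^{-\eta X}\le e^{\epsilon/6}\le1+\epsilon/3$. So under the mixture $\tilde\pi$, the expectation of $e^{-\eta X}$ is at most
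$$1+2\eta\epsilon+2\eta^2+\eta\epsilon/3\le e^{3\eta\epsilon}.\qquad∎$$

## C Omitted Details for Section 6

*Proof of Theorem 7.* **Upper bounds.** Concatenate the episodes, sending the last layer back to the initial state. Let $V_\ell^\star$ be the Nash value function of layer $\ell$. Put $g^\star=V_1^\star(s_{\rm init})/H$, and $h^\star(s)=V_\ell^\star(s)+(\ell-1)g^\star$ for $s$ in layer $\ell$.

Then $0\le h^\star\le H$ and $h^\star(s_{\rm init})=Hg^\star$. The finite-horizon optimality equations therefore give (2), including at the last layer. Apply Theorems 3 and 5 with $S\le HW$, $B=H$ and $T=HK$.

**Lower bound: parameters.** Let $d=\lfloor\log_2W\rfloor-1$, so that $n=2^dA\ge8$. Set
$$G=\lfloor H/3\rfloor,\qquad q=\Big\lfloor\frac G{d+1}\Big\rfloor\ge1,\qquad p=\frac1{2q},\qquad L_0=\lfloor W/4\rfloor,$$
$$\theta=\min\Big\{\frac18,\ \Big(\frac n{2560p^2K}\Big)^{1/3},\ \Big(\frac{L_0n}{320pK}\Big)^{1/2}\Big\},\qquad\Delta=p\theta G,$$
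$$m=\min\Big\{K,\ \Big\lfloor\frac n{160p\theta^2}\Big\rfloor\Big\}\geq1,\qquad L=\lfloor K/m\rfloor .$$
Then $Lm\ge K/2$. Either $L=1$ or $L\le320p\theta^2K/n$, so $L\le L_0$ and $Lp\theta\le1/8$. Hence $w_j=\frac12-jp\theta$ lies in $[\frac38,\frac12]$ for $j\le L$.

**The game.** Use $q$ independent copies of the tree construction, placed in consecutive blocks of $d+1$ layers. The opponent's actions are $1,\dots,L$. Under action $j$, an episode proceeds as follows.

1. The initial state leads into a chain private to period $j$. The first $G$ steps each pay $j\Delta/G$ and end at the period-$j$ root of the first tree. Past the initial state, this chain ignores both players' actions.
2. After a pull, the episode *settles* with probability $p$. It then enters a winning track with probability $w_j-\theta\,\mathbb 1\{\text{bad pull}\}$, and a losing track otherwise.
3. If it does not settle, it moves to the period-$j$ root of the next tree. After the last tree, it instead enters the winning track with probability $w_j$ and the losing track otherwise.
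4. The winning track pays $1$ in each of the $G$ layers after the last tree. All other rewards are zero.

At a tree state not in use in period $j$, action $j$ has the effect of the first period in which that state is in use. Each layer has at most $2^d+L+1\le W$ states.

Backward induction with (T1)–(T3) shows that $\pi^\star$ guarantees expected remaining reward at least $G/2-\Delta\,\mathrm{ex}(s)$ from each tree state $s$. Indeed, a pull in period $j$ is worth at least
$$Gw_j-pG\theta\,\mathbb 1\{\text{bad pull}\}=G/2-\Delta j-\Delta\,\mathbb 1\{\text{bad pull}\}.$$
Adding the opening reward $\Delta j$ shows that the Nash value is at least $G/2$. Against action $j$, the learner's expected episode reward is $G/2$ minus $\Delta$ times her expected number of bad pulls.

**The regret.** The opponent plays each action $j$ in turn for $m$ episodes, and keeps playing $L$ afterwards. Each tree is reached with probability at least $(1-p)^q\ge1/2$. So it receives at least $m/2$ pulls per period in expectation.

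Fix a tree and a period, and condition on the past and on the targets of the other trees. Lemma 5 applies with
$$\kappa=\frac{p\theta^2}{w_j(1-w_j)}\le5p\theta^2,$$
even if the learner is told whether the episode settled. So at least $m/4$ of these pulls are bad in expectation.

The expected regret is therefore at least $\Delta Lqm/4\ge\theta GK/16$. Substituting $G=\Omega(H)$, $q=\Omega(H/\log W)$, $L_0=\Omega(W)$ and $n=\Omega(WA)$ completes the proof. ∎
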